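# Limits of Partial Solvers and Memoization in Divide-et-Impera Algorithms for Parity Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benerecetti, Dell'Erba, and Mogavero showed that memoization, SCC decomposition, and the search for small dominions do not make the McNaughton–Zielonka algorithm efficient. We replace the search for small dominions by an arbitrary stateless partial solver: a deterministic procedure that sees only the current subgame and may name some positions together with their winner. Suppose that it runs in time $O(e^c)$ on games with $e$ moves. Suppose also that, with memoization and SCC decomposition, it reduces the McNaughton–Zielonka algorithm to $2^{n^{o(1)}}$ subgames on $n$ positions, or Parys's algorithm to $n^{o(\log n)}$. We prove that the winner of a position in any parity game can then be decided without error in expected time $O(e^{c+\varepsilon})$. The reduction uses polynomial advice, which is unnecessary if the partial solver returns dominions. We also show that memoization cannot make the universal attractor decomposition algorithm polynomial. For every choice of balanced universal trees, it makes $n^{\Omega(\log n/\log\log n)}$ calls in the worst case, even if subgames that are not strongly connected or have a small dominion are solved for free.

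## 1 Introduction

*Parity games* are played by two players who move a token forever along the edges of a finite graph. Each vertex carries a *priority*, and the parity of the largest priority seen infinitely often decides the winner. The games are positionally determined [11], and solving them is equivalent to model checking the modal $\mu$-calculus [12]. Their solvers are therefore basic components of verification and synthesis tools.

The *Recursive* algorithm of McNaughton and Zielonka [23, 25] solves a game by splitting it into subgames. It is exponential in the worst case [13], yet among the fastest solvers in experiments [9, 14]. After the quasi-polynomial algorithm of Calude et al. [6], Parys [24] showed that pruning the recursion makes it quasi-polynomial too, and Lehtinen, Schewe, and Wojtczak improved the pruning [21]. The *universal algorithm* of Jurdziński, Morvan, and Thejaswini [18] generalizes these *divide et impera* methods by letting two universal trees drive the recursion.

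Implementations add further techniques at every call. They decompose the game into strongly connected components (SCCs) [14], remove small dominions [19], or run a *partial solver*, a cheap procedure that determines some winners [1, 5, 16]. Lower bounds have addressed such techniques one at a time. The families of Friedmann [13] and of Gazda and Willemse [15] withstand SCC decomposition. Benerecetti, Dell'Erba, and Mogavero [4] proved a $2^{\Omega(\sqrt n)}$ bound against memoization, SCC decomposition, and dominion decomposition together. Van Dijk [10] gave a family that is also hard for priority promotion and tangle learning.

Two questions remain. The first is whether some other partial solver could tame the recursion. The second is whether memoization could make a pruned recursion polynomial. Universal trees have quasi-polynomial size [8], but this alone does not bound the number of *distinct* calls. Indeed, Jha and Chalasani [17] showed that the dual instances of Arnold, Niwiński, and Parys [3], which force tree-driven fixpoint evaluators to use universal trees, are easy for an evaluator that stops early and reuses stored values. The search for better adaptive pruning rules was proposed in [18].

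We answer the first question for all deterministic partial solvers that see only the current subgame. If one of them brings the Recursive algorithm down to $2^{n^{o(1)}}$ subgames, or Parys's algorithm down to $n^{o(\log n)}$, then it yields a zero-error randomized procedure for deciding the winner of a position, with nearly the same time exponent (Theorem 5.1 and Corollary 5.1). That procedure does not run the recursion. It needs polynomial advice in general, and none if the partial solver returns dominions. For dominion finders with a natural heredity property, we obtain a zero–one law (Theorem 5.2). Either two invocations decide any position, or the two algorithms meet $2^{\Omega(n)}$ and $n^{(1-o(1))\log n}$ subgames, respectively.

We answer the second question for the universal algorithm with arbitrary balanced universal trees (Theorem 6.1). With memoization it needs $n^{\Omega(\log n/\log\log n)}$ calls, even if every subgame that is not strongly connected, or has a dominion smaller than $n^{1-\varepsilon}$, is solved for free. If the trees have polynomially many non-isomorphic subtrees, as the standard ones do, the bound is $n^{\Omega(\log n)}$. In that case it also holds when an oracle skips every call that would return the empty set.

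All these results come from one construction. It borrows from [4] the use of misleading high priorities and of connecting positions from which the opponent sends the token back. The main new ingredient is a *lock*, which encodes an arbitrary game so that any answer on the subgames of the recursion reveals something about its winner. The encoding of trees as games is close to those in [3, 8], and the reduction probes a recursion tree along a random branch, as in Knuth's estimator [20]. Throughout, memoization means looking up identical subproblems. We make no claim about techniques that rewrite moves or priorities, or that carry strategies, tangles, or warm starts between different subgames. Theorem 6.1 does not cover arbitrary partial solvers.

Recent preprints report polynomial-time algorithms for parity games, with explicit exponents around 40 [7]. Our results neither use nor conflict with them. Corollary 5.1 compares exponents: a linear-time dominion finder that tamed the recursion would give a decision procedure with exponent arbitrarily close to 1.

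## 2 Parity Games

A *game* $G$ is a finite directed graph whose vertices, called *positions*, are divided between players $0$ and $1$ and labelled by natural *priorities*. Every position has an outgoing edge, called a *move*. We write $|G|$ for the number of positions and $\bar p$ for the opponent of player $p$. The owner of the current position chooses the next move. Player $p$ wins a play if the largest priority occurring infinitely often has parity $p$. The positions split into two *winning regions*, and each player has a positional strategy that wins on the whole of that player's region [11].

A set in which every position has a move inside the set is identified with the *subgame* it induces. A subgame is a *$p$-trap* if no position of player $p$ in it has a move leaving it. A *$p$-dominion* is a non-empty $\bar p$-trap that, as a subgame, is entirely won by $p$. The *attractor* $\mathrm{atr}^p(V)$ consists of the positions from which $p$ can force a visit to $V$. To prove that $G\setminus \mathrm{atr}^p(V)=X$, it suffices to check that $X$ is a $p$-trap disjoint from $V$ and that all other positions are attracted.

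A *pointed game* has an initial position, and its winner is the winner of that position. Let $\mathcal G_{s,e}$ be the set of pointed games with positions $1,\dots,s$, all reachable from the initial one, with at most $e$ moves and priorities at most $s$. It has $2^{O(s^2)}$ members. Any pointed game can be put in this form by deleting unreachable positions and compressing priorities. The *dual* $G^*$ is obtained by swapping the owners, adding $1$ to all priorities, and compressing again. It has the opposite winner.

Trees are finite, rooted, and ordered. A tree *embeds* in another if root can be mapped to root, and the children of each node to distinct children of its image, in order. When speaking of embeddings, we identify a node with its subtree. Embeddings can be found greedily, by matching each child to the earliest available child in which it embeds. A tree is *balanced* of height $h$ if all its leaves have depth $h$. Such a tree is *$(n,h)$-universal* if every balanced tree of height $h$ with at most $n$ leaves embeds in it. Logarithms are binary.

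## 3 The Recursive Algorithms

The three algorithms we study share the following scheme. All priorities are at most $d$, and $p=d \bmod 2$. We speak of a *call for player $p$*, and the returned set is the one claimed for $p$.

> $\mathrm{sol}(G,d)$:
> 1. If $G=\emptyset$ or $d=0$, return $G$.
> 2. Perform a number of *iterations*, each consisting of:
>    - $W\gets \mathrm{sol}\big(G\setminus \mathrm{atr}^p(\text{positions of priority } d),\ d-1\big)$;
>    - $G\gets G\setminus \mathrm{atr}^{\bar p}(W)$.
> 3. Return $G$.

The *Recursive algorithm* iterates until $W=\emptyset$. Its specification is that each call returns the winning region of $p$.

*Parys's algorithm* also passes two *precisions* $\pi_0,\pi_1$, initially equal to the number of positions. A call with $\pi_p\le 1$ returns $\emptyset$. Any other call starts with a loop that iterates until $W=\emptyset$, passing $\lfloor \pi_{\bar p}/2\rfloor$ in place of $\pi_{\bar p}$. The iterations after this first loop will not matter. The specification, for games without self-loops, is that the returned set contains every $p$-dominion of size at most $\pi_p$ and avoids every $\bar p$-dominion of size at most $\pi_{\bar p}$ [24, Lemma 6.1].

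The *universal algorithm* starts with $d=2h$ at the roots of two balanced trees $U^0,U^1$ of height $h$. A call for $p$ performs one iteration for each child of its node of $U^{\bar p}$, passing that child in place of the node. If both trees are $(n,h)$-universal, it solves all games with $n$ positions and priorities at most $2h$ [18].

We now specify how the first two algorithms may be improved. The third is treated in Section 6.

**Definition 3.1 (Heuristic).** A *heuristic* is a function $H$ that, on each game, either is *silent* or returns a player $p$ and a non-empty subset of the winning region of $p$. It is a *dominion finder* if this subset is always a $p$-dominion.

A heuristic keeps no state between invocations. Some restriction of this kind is necessary, since otherwise it could run a complete solver in the background, a few steps at a time.

A *configuration* consists of the current game, the bound $d$, and the precisions, if any, at the start of an iteration. For Parys's algorithm we consider only the first loop. Every call, other than a base case, starts in a configuration.

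**Definition 3.2 (Enhancement).** An *$H$-enhancement* of the Recursive algorithm or of Parys's algorithm is a terminating recursive procedure, with the same arguments and initial call, such that:

1. every call meets the specification of the algorithm;
2. when a configuration is reached for the first time, if its game is strongly connected and $H$ is silent on it, then the iteration is executed as prescribed, and the loop continues if $\mathrm{atr}^{\bar p}(W)\ne W$.

A run *meets* the games that occur in its configurations. We count distinct games.

Thus an enhancement may use any method, at no charge, on a repeated configuration, on a game with several SCCs, or on a game where $H$ answers. The presentation of the Recursive algorithm in [4], which takes $d$ to be the largest priority and replaces the loop by a second call, is covered by the same proofs.

## 4 Memoization and SCC-Decomposition Resilient Games

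Our games are assembled from two kinds of component and a forest that describes how to connect them.

**Definition 4.1 (Lock).** A *$p$-lock* is a strongly connected game without self-loops that has a distinguished position, its *gate*. The gate has priority $0$ and belongs to $\bar p$, and each player can force a visit to it from every position. Hence one player wins the whole lock. The lock *holds* if that player is $p$.

Fix $h\ge1$, a $0$-lock $A$, and a $1$-lock $B$. Let $q\ge 0$ be the least even number such that their priorities are at most $q+1$, and put $d_t=q+2(h-t)+2$. Let $F$ be a forest in which every tree has at least two nodes. Each node has a *level* in $[0,h]$, and the level of a child exceeds that of its parent by one. Different roots may have different levels. A leaf counts as lying below itself.

**Definition 4.2 (Forest Game).** The game $K(F,A,B)$ contains a copy of $A$ with gate $g$, and a copy $B_\lambda$ of $B$ with gate $g_\lambda$ for each leaf $\lambda$. It also contains the following positions, where $t$ is the level of $\nu$.

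| Position | Exists for | Owner | Priority | Moves to |
|---|---|---|---|---|
| $x$ | once | 0 | $0$ | $g$ and all markers |
| $y_\lambda$ | each leaf | 1 | $1$ | $x$ and $g_\lambda$ |
| $z_\nu$ | each non-root | 1 | $1$ | $x$ and $a_\nu$ |
| $a_\nu$ | each non-root | 0 | $d_t$ | the gate of the first leaf below $\nu$ |
| $b_\nu$ | each non-leaf with $t\ge1$ | 0 | $d_t-1$ | $x$ if $\nu$ is a root; otherwise all gates below $\nu$ |

The positions $y_\lambda$ and $z_\nu$ are the *markers*. For padding, we allow further *idle* markers, of owner $1$ and priority $1$, whose only move is to $x$.

The gate $g$ has an additional move to $x$. The gate $g_\lambda$ has additional moves to $y_\lambda$, to $b_\nu$ for every proper ancestor $\nu$ of $\lambda$ of level at least $1$, and to $a_\mu$ whenever $\mu$ is the immediate left sibling of $\lambda$ or of an ancestor of $\lambda$.

Intuitively, $a_\mu$ protects the right sibling of $\mu$ until player $1$ has won $\mu$. The position $b_\nu$ lets player $0$ recover everything below $\nu$ as long as she keeps part of it, and unconditionally if $\nu$ is a root. The markers keep the game connected and record the history of the recursion.

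To describe the subgames that arise, define the *body* of a leaf $\lambda$ and of a non-leaf $\nu$ of level at least $1$ by
$$\mathrm{Bd}(\lambda)=B_\lambda\cup\{y_\lambda\},\qquad \mathrm{Bd}(\nu)=\{b_\nu\}\cup\bigcup_{\mu\text{ child of }\nu}\big(\mathrm{Bd}(\mu)\cup\{a_\mu,z_\mu\}\big).$$
For a set $\Gamma$ of nodes, $\mathrm{Bd}(\Gamma)$ is the union of their bodies.

For $t\in[1,h]$, a *$t$-layer* is a set of non-roots, each of which has level $t$ or is a leaf of smaller level. It is a *$t$-front* if it contains the right siblings of its members of level $t$. A member of a front $\Gamma$ is *blocked* if it has level $t$ and its immediate left sibling is in $\Gamma$. The other members are the *heads*, and form the set $\mathrm{hd}\,\Gamma$.

**Definition 4.3 (Stage).** Let $R_t$ consist of $x$, $A$, and the bodies of all roots of level at least $t$. A *stage* is a set of one of the forms
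$$O_t(\Gamma,M)=R_t\cup M\cup \mathrm{Bd}(\Gamma),$$
$$E_t(\Gamma,M)=O_t(\Gamma,M)\cup\{a_\nu,z_\nu:\nu\in\Gamma\text{ has level }t\}.$$
Here $\Gamma$ is a $t$-layer in the first case and a $t$-front in the second, and $M$ is a set of markers whose only move within the stage is to $x$. Omitting $R_t\cup M$ gives a *detached stage*, which we do not count as a stage.

Stages and detached stages are subgames. The whole game is $E_1(\Gamma,M)$, where $\Gamma$ contains the children of the roots of level $0$ and $M$ the idle markers. Since $O_t$ and $E_t$ contain no $a_\nu$ or $b_\nu$ of level below $t$, we have the following property.

$(\star)$ *Within a stage, consider a move that leaves the body of a root or of a member of $\Gamma$. It goes from a marker to $x$, from the position $b_\rho$ of a root $\rho$ to $x$, or, in $E_t$ only, from a gate below a blocked node to the position $a_\mu$ of that node's immediate left sibling.*

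The first lemma computes every attractor that we shall need. Its conclusions do not depend on who wins the locks. For a $t$-layer $\Gamma$ with $t<h$, let $\Gamma^\downarrow$ be the $(t+1)$-front formed by the leaves in $\Gamma$, the children of its other members, and the children of the roots of level $t$.

**Lemma 4.1.** *The following hold, with each attractor taken in the game from which it is removed.*

1. *Removing the $0$-attractor of priority $d_t$ from $E_t(\Gamma,M)$ leaves $O_t(\mathrm{hd}\,\Gamma,M')$. Here $M'$ consists of $M$, the $z_\nu$ with $\nu\in\Gamma$ of level $t$, and the markers in the bodies of blocked nodes.*
2. *For $C\subseteq \mathrm{hd}\,\Gamma$, removing $\mathrm{atr}^1(\mathrm{Bd}(C))$ from $E_t(\Gamma,M)$ leaves $E_t(\Gamma\setminus C,M)$.*
3. *For $t<h$, removing the $1$-attractor of priority $d_t-1$ from $O_t(\Gamma,M)$ leaves $E_{t+1}(\Gamma^\downarrow,M)$.*
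4. *For $t<h$ and a $(t+1)$-front $\Gamma'\subseteq\Gamma^\downarrow$, removing $\mathrm{atr}^0(E_{t+1}(\Gamma',M))$ from $O_t(\Gamma,M)$ leaves $\mathrm{Bd}(C)$. Here $C$ contains those $\nu\in\Gamma$ for which neither $\nu$ nor a child of $\nu$ is in $\Gamma'$.*

*The same holds for detached stages, with the roots and the sets $M,M'$ ignored.*

*Proof.* If a gate is attracted by either player, so is its whole lock, because the other positions of the lock have no additional moves. If player $0$ attracts all gates below a non-root $\nu$, she therefore attracts all of $\mathrm{Bd}(\nu)$ except possibly its markers.

In Item 1, the targets are the $a_\nu$ with $\nu\in\Gamma$ of level $t$. Every gate below a blocked node has a move to a target. So the bodies of blocked nodes are attracted, apart from their markers. The claimed remainder contains $g$ and all markers of the stage, hence all successors of $x$. By $(\star)$ it is a $0$-trap.

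In Item 2, let $\nu\in C$ have level $t$. Then $a_\nu$ is attracted, since its only move enters $\mathrm{Bd}(\nu)$, and $z_\nu$ follows. Player $1$ owns only markers and positions of locks, and he owns no $g_\lambda$. None of his remaining positions has a move to a removed one, so the remainder is a $1$-trap.

In Item 3, the targets are the positions $b_\nu$ of level $t$. Removing them leaves the stated stage. This is a $1$-trap, because only player $0$ has moves to the targets.

In Item 4, the target contains $x$ and the body of every leaf in $\Gamma\cap\Gamma'$. If $\nu$ is a root of level $t$, or a member of $\Gamma$ with a child in $\Gamma'$, then $b_\nu$ has a move into the target. All gates below $\nu$ have a move to $b_\nu$. So all of $\mathrm{Bd}(\nu)$ is attracted, this time including the markers. The remainder $\mathrm{Bd}(C)$ is a $0$-trap by $(\star)$.

For detached stages, the only difference is that each marker has a single move. In Item 1 it is therefore attracted together with its successor. ∎

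The next two lemmas explain why SCC decomposition and memoization do not help.

**Lemma 4.2.** *Every stage is strongly connected.*

*Proof.* The position $x$ has moves to and from $g$ and every marker. Each $B_\lambda$ in the stage comes with $y_\lambda$, which has moves to and from $g_\lambda$. So all locks and markers lie in the SCC of $x$. Each $a_\nu$ in the stage is entered from $z_\nu$ and leads to a gate. Each $b_\nu$ is entered from a gate and leads to a gate or to $x$. ∎

A *descent* is a sequence of stages that starts with the whole game and proceeds by Items 1–3 of Lemma 4.1. In each use of Item 2, we require that $C$ contain a node of level $t$.

**Lemma 4.3.** *Suppose that two descents agree up to a stage $E_t(\Gamma,M)$, after which the first uses Item 1 and the second Item 2. Then no later stage of the first equals a later stage of the second.*

*Proof.* Let $\nu\in C$ have level $t$. In the first descent, $z_\nu$ enters the set $M$, which never shrinks. In the second descent, $z_\nu$ is removed. ∎

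Finally, we relate the winners of a stage to those of the locks.

**Lemma 4.4.** *Let $S$ be a stage.*

1. *If $A$ holds, then $\{x\}\cup A$ is a $0$-dominion of $S$.*
2. *If $B$ holds and player $1$ follows a positional winning strategy in each copy of $B$, then he wins every play that avoids $\{x\}\cup A$. In particular, he wins every detached stage entirely.*
3. *If the same player wins $A$ and $B$, then that player wins all of $S$.*
4. *If both locks hold, then every $0$-dominion of $S$ contains $g$, and every $1$-dominion contains some $g_\lambda$.*

*Proof.* For Item 1, player $0$ moves from $x$ to $g$ and uses a positional winning strategy in $A$. The only new simple cycle is the one through $x$ and $g$, and its priority is $0$.

For Item 2, the same argument shows that player $1$ wins every play that eventually stays in one set $\mathrm{Bd}(\lambda)$. Any other play avoiding $\{x\}\cup A$ stays within one tree, and passes infinitely often from a gate to a gate through some $a_\mu$ or $b_\mu$. Suppose that its largest recurring priority is even. Then it equals some $d_t$, and from some point on only positions $a_\mu,b_\mu$ of level at least $t$ are used.

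Consider the node of level $t$ below which the current leaf lies. Passing through $b_\mu$, or through $a_\mu$ of level greater than $t$, does not change this node. Passing through $a_\mu$ of level $t$ replaces it by its left sibling. The latter cannot happen infinitely often, a contradiction.

We use two consequences for the remaining items. First, if $B$ holds, player $1$ has a strategy $\sigma$ that wins every play avoiding $A$. He plays as in Item 2 and moves from every marker to $x$. A play that visits $x$ and avoids $A$ then alternates between priorities $0$ and $1$. Second, every play reaches $x$ or a lock within two moves.

For Item 3, suppose that player $1$ wins both locks. He follows $\sigma$, and stays in $A$ if the play ever enters it. Suppose instead that player $0$ wins both. Then $\{x\}\cup A$ and all $B_\lambda$ in $S$ are $0$-dominions, and every play reaches one of them.

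For Item 4, a dominion that meets a lock contains its gate, because the opponent can force a visit there. A $0$-dominion without $g$ would avoid $A$, contradicting the existence of $\sigma$. A $1$-dominion without any $g_\lambda$ would meet $\{x\}\cup A$, contradicting Item 1. ∎

## 5 Heuristic Resilient Games

For the first two algorithms, a very simple forest suffices.

**Definition 5.1 (Flat Family).** For each $t\in[1,h]$, take a root of level $t-1$ with $m$ children, all leaves. We write $K_{h,m}(A,B)$ for the resulting forest game, without idle markers. It has $|A|+h\big(m(|B|+3)+1\big)$ positions.

Each word $\omega\in[1,m]^h$ defines a descent $\delta(\omega)$ as follows. For $t=1,\dots,h$, apply Item 2 of Lemma 4.1 exactly $\omega_t-1$ times with $C=\mathrm{hd}\,\Gamma$, then Item 1, and then Item 3 if $t<h$. Each use of Item 2 removes exactly one leaf of level $t$, so this is indeed a descent. It has at most $h(m+1)$ stages, and they can be written down without solving the locks. By Lemma 4.3, the $m^h$ final stages are pairwise distinct.

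**Lemma 5.1.** *Let both locks hold and let $n=|K_{h,m}(A,B)|$. For Parys's algorithm, assume also that $n\ge 2^h(|A|+|B|+5)$. If $H$ is silent on all stages of $\delta(\omega)$, then every $H$-enhancement run on $K_{h,m}(A,B)$ meets all of them.*

*Proof.* Consider a stage $O_t(\Gamma,M)$. Every $\lambda\in\Gamma$ is a leaf, and $\mathrm{Bd}(\lambda)$ is a $1$-dominion by $(\star)$ and Lemma 4.4(2).

Every other position lies in a $0$-dominion obtained by extending $\{x\}\cup A$. For a marker in $M$, add that marker. For a position in the body of a root $\rho$, add $\{b_\rho,a_\lambda,z_\lambda\}\cup \mathrm{Bd}(\lambda)$ for a suitable child $\lambda$ of $\rho$. From there, player $0$ forces the play to $x$, through $g_\lambda$ and $b_\rho$ if necessary.

All these dominions have at most $|A|+|B|+5$ positions. So a call for player $1$ on $O_t(\Gamma,M)$ returns exactly $\mathrm{Bd}(\Gamma)$, provided its precisions, if any, are at least that large.

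We now follow $\delta(\omega)$ by induction. We claim that each stage $E_t$ is reached with bound $d_t$ and both precisions $\lfloor n/2^{t-1}\rfloor$. Each stage $O_t$ is reached with bound $d_t-1$ and precisions $\pi_0=\lfloor n/2^{t-1}\rfloor$ and $\pi_1=\lfloor n/2^{t}\rfloor$. These precisions are large enough by assumption.

Consider the first time that such a configuration is reached. Its game is strongly connected and $H$ is silent on it, so the iteration is executed. From $O_t$ with $t<h$, the recursive call reaches the stage of Item 3. From $E_t(\Gamma,M)$, it reaches the stage of Item 1 and returns $\mathrm{Bd}(\mathrm{hd}\,\Gamma)$. The attractor of this set also contains $a_\lambda$, where $\lambda$ is the head of level $t$. Hence the loop continues with the stage of Item 2. ∎

Thus a heuristic that makes the run short must answer somewhere on most descents. To exploit these answers, we encode arbitrary games as locks.

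**Lemma 5.2.** *From $G\in\mathcal G_{s,e}$ and a player $p$, one can construct in linear time a $p$-lock $L_p(G)$ with $2s+3$ positions and $O(e)$ moves that is won by the winner of $G$.*

*Proof.* Keep each position $v$ with its owner and priority. Add a position $v'$ with priority $0$ and the opposite owner. Add the gate and two positions $r_0,r_1$. The position $r_i$ belongs to player $i$, and its priority is whichever of $s+1,s+2$ has parity $1-i$.

The gate moves to $v_0'$, where $v_0$ is initial. Each $v'$ moves to $v$, and $v$ moves to $u'$ for each successor $u$ of $v$ in $G$. Each of $v,v'$ also has a move to $r_i$, where $i$ is its owner. Both $r_0$ and $r_1$ move to the gate.

The result is strongly connected and has no self-loops. Each player owns one of $v,v'$, and can therefore force a visit to the gate.

Let player $i$ win $G$. From the gate, that player follows a positional winning strategy of $G$, moves from $v'$ to $v$, and never visits $r_i$. If $r_{1-i}$ is visited infinitely often, its priority decides the play in favour of $i$. Otherwise the play eventually simulates a winning play of $G$ from $v_0$. ∎

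We are ready for the main result.

**Theorem 5.1 (Heuristic Worst Case).** *Let $H$ be a heuristic, $s\ge1$, and $h\ge2$. Put $m=2$ for the Recursive algorithm and $m=2^h$ for Parys's algorithm, and let*
$$n=2s+3+h\big(m(2s+6)+1\big).$$
*Suppose that some $H$-enhancement meets at most $m^h/2$ games on every input with $n$ positions.*

*Then a randomized algorithm that never errs determines the winner of every $G\in\mathcal G_{s,e}$. In expectation, it invokes $H$ only $O(hm)$ times, on games with at most $n$ positions and $O(hme)$ moves, and uses $O(h^2m^2e)$ further time. If $H$ is a dominion finder, it needs no advice. Otherwise it has random access to advice that is independent of $G$ and consists of a player and $O(s^2)$ members of $\mathcal G_{s,e}$.*

*Proof.* A *trial* on a pair $(G_0,G_1)$ of games in $\mathcal G_{s,e}$ proceeds as follows. It builds $K_{h,m}(L_0(G_0),L_1(G_1))$, which has $n$ positions. It chooses $\omega$ uniformly at random, invokes $H$ on the stages of $\delta(\omega)$, and reports the first answer, if any.

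Suppose that player $0$ wins $G_0$ and player $1$ wins $G_1$. Then both locks hold. For Parys's algorithm we also have $n\ge 2^h(4s+12)$, while $|A|+|B|+5=4s+11$. By Lemma 5.1 and the distinctness of the final stages, $H$ is silent throughout $\delta(\omega)$ for at most half of the words $\omega$. So the trial reports an answer with probability at least $1/2$.

Assume first that $H$ is a dominion finder. Repeat trials on $(G,G^*)$ and $(G^*,G)$. For one of these pairs both locks hold, and for the other neither does. Call an answer *conclusive* if it is a $0$-dominion containing $g$ or a $1$-dominion containing some $g_\lambda$.

When neither lock holds, the owner of each gate wins it by staying in its lock, so no answer is conclusive. When both hold, every answer is conclusive by Lemma 4.4(4). A conclusive answer therefore proves that player $0$ wins the first game of the pair. One appears after at most two rounds in expectation.

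Now let $H$ be arbitrary. Pairing $G$ with its dual no longer suffices, since $H$ might name a position that has the same winner in both cases. Instead we pair $G$ with games whose winner is known.

Let $\mathcal W_p$ be the set of games in $\mathcal G_{s,e}$ won by $p$. For $(G_0,G_1)\in\mathcal W_0\times\mathcal W_1$, let $f_p(G_0,G_1)$ be the probability that the trial reports an answer for player $p$. We have shown that $f_0+f_1\ge1/2$. By the minimax theorem applied to $f_0$, one of the following holds.

- Some distribution of $G_1$ on $\mathcal W_1$ gives $\mathbb E f_0\ge 1/4$ for every $G_0\in\mathcal W_0$.
- Some distribution of $G_0$ on $\mathcal W_0$ gives $\mathbb E f_0\le 1/4$, and hence $\mathbb E f_1\ge1/4$, for every $G_1\in\mathcal W_1$.

In either case, there are a player $p$ and a distribution of *partners* on $\mathcal W_{\bar p}$ with the following property. For every $G_p\in\mathcal W_p$, the trial with a random partner $G_{\bar p}$ reports an answer for $p$ with probability at least $1/4$.

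We sparsify this distribution in the standard way [2, 22]. Draw $k$ partners independently. For a fixed $G_p$, Hoeffding's inequality bounds by $\exp(-k/32)$ the probability that their average success probability is below $1/8$. Since $|\mathcal W_p|=2^{O(s^2)}$, some list of $O(s^2)$ partners achieves $1/8$ for all $G_p$ simultaneously. The advice is this list together with $p$.

Given $G$, repeat trials with $G_p=G$ and with $G_p=G^*$, choosing the partner uniformly from the list. An answer for $p$ proves that $p$ wins $G_p$. Otherwise $\bar p$ would win both locks, and hence every stage entirely, by Lemma 4.4(3). One of $G,G^*$ lies in $\mathcal W_p$, so at most eight rounds are needed in expectation. The resource bounds follow from the length of a descent and the size of its stages. ∎

**Corollary 5.1.** *Let a heuristic $H$ run in time $O(e^c)$ on games with $e$ moves, where $c\ge 1$. Suppose that, on games with $n$ positions, some $H$-enhancement of the Recursive algorithm meets at most $2^{n^{o(1)}}$ games, or some $H$-enhancement of Parys's algorithm meets at most $n^{o(\log n)}$ games. Then, for every $\varepsilon>0$, the winner of a position can be decided without error in expected time $O(e^{c+\varepsilon})$. Polynomial advice is used unless $H$ is a dominion finder.*

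*Proof.* Fix a small $\eta>0$. In the first case take $h=\lceil s^\eta\rceil$, so that $m^h\ge2^{s^\eta}$. In the second take $h=\lceil\eta\log s\rceil$, so that $m^h\ge s^{\eta^2\log s}$. In both cases $hm=O(s^{2\eta})$ and $n=O(s^{1+2\eta})$. Hence Theorem 5.1 applies for all large $s$, and smaller games are solved directly. The expected time is $O((hm)^{c+1}e^c)$, and $s\le e$. ∎

Conversely, a deterministic decision procedure is itself a heuristic that is never silent, and it solves any game in at most $n$ invocations.

For a broad class of heuristics, neither randomness nor advice is needed. Call a dominion finder *hereditary* if its silence is invariant under isomorphism and, whenever it returns a $p$-dominion $D$ of a game, it is not silent on any $p$-trap that meets $D$.

**Theorem 5.2 (Zero–One Law).** *For every hereditary dominion finder $H$, at least one of the following holds.*

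1. *There is a player $p$ such that the winner of every pointed game $G$ is determined by invoking $H$ on $L_p(G)$ and $L_p(G^*)$.*
2. *In the worst case over games with at most $n$ positions, every $H$-enhancement of the Recursive algorithm meets $2^{\Omega(n)}$ games, and every $H$-enhancement of Parys's algorithm meets $n^{(1-o(1))\log n}$ games.*

*Proof.* Suppose that, for some $p$, the heuristic answers on every $p$-lock that holds. One of $L_p(G)$ and $L_p(G^*)$ holds, and any answer on a lock reveals its winner. This gives Item 1.

Otherwise, fix a $0$-lock $A$ and a $1$-lock $B$ that hold and on which $H$ is silent. In any stage, $A$ is a $0$-trap and each $B_\lambda$ present is a $1$-trap. By Lemma 4.4(4) and heredity, $H$ is silent on all stages. Lemma 5.1 then shows that all $m^h$ final stages are met.

For $m=2$, the game has $O(h)$ positions. For $m=2^h$, it has $\Theta(h2^h)$ positions and satisfies the size condition of Lemma 5.1 for large $h$. We may then take $h=\log n-O(\log\log n)$, and $m^h=2^{h^2}$. ∎

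For example, fix a class of games closed under isomorphism and subgames. A heuristic that returns a dominion in this class whenever one exists, and is silent otherwise, is hereditary. This is because a $p$-dominion that meets a $p$-trap restricts to a $p$-dominion of it.

Bounded size, a bounded number of priorities, and bounded treewidth all lead to Item 2, even in combination. To see this, take a large $k$ of parity $p$ and a lock owned entirely by $\bar p$. Its positions are the gate and $1,\dots,k$, where position $i$ has priority $i$. Its moves go from the gate to $1$, from $i$ to every $j>i$, and from $k$ to the gate. This lock holds, and its only dominion is the whole lock.

The relation between $h$ and $n/s$ for the Recursive algorithm is close to optimal. If $H$ finds exactly the dominions of size at most $s$, then cycles of length $s+1$ are locks on which it is silent, and we obtain $2^{\Omega(n/s)}$ games. The recurrence of [19] gives the upper bound $n^{O(n/s)}$.

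## 6 Pruning Resilient Games

The flat family does not suffice against arbitrary universal trees, which could dispose of its leaves with a few cheap calls. We need bodies that only expensive calls can remove.

Fix $\varepsilon\in(0,1)$, and let $n$ be the number of positions of the input. Call a subgame *tough* if it is strongly connected and has no dominion with fewer than $n^{1-\varepsilon}$ positions.

**Definition 6.1 (Enhanced Universal Algorithm).** An *enhancement* of the universal algorithm may depart from it, whenever it chooses, in three ways.

- (a) It may reuse the result of an earlier call with the same game and isomorphic subtrees.
- (b) If the current game of a call for $p$ is not tough, it may end the call by returning the exact winning region of $p$ in that game.
- (c) It may omit an iteration whose recursive call would return $\emptyset$.

In this section, all leaves of the forest have level $h$. Both locks are cycles of length $\kappa=\lceil n^{1-\varepsilon}\rceil$. All priorities in $A$ are $0$, and all priorities in $B$ are $1$ except at the gate. Thus $q=0$, $d_1=2h$, and both locks hold. By Lemma 4.4(4), every dominion of a stage contains a gate owned by the losing player, and hence a whole cycle. Together with Lemma 4.2, this shows that every stage is tough.

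The next lemma says that a call removes precisely the bodies whose trees fit into its own tree.

**Lemma 6.1.** *Let $u$ be a node of $U^1$ of depth $t\ge1$, let $\Gamma$ be a $t$-layer, and let $C$ be the set of members of $\Gamma$ that embed in $u$. In any enhancement, a call for player $1$ with node $u$ returns $\mathrm{Bd}(C)$ on $O_t(\Gamma,M)$. On the detached stage $\mathrm{Bd}(\Gamma)$, it returns $\mathrm{Bd}(C')$ for some $C'$ with $C\subseteq C'\subseteq\Gamma$.*

*Proof.* Rule (a) only repeats an earlier result, and rule (c) omits iterations that change nothing. So we may ignore both. We argue by downward induction on $t$.

If $t=h$, then $C=\Gamma$. The $1$-attractor of priority $1$ is $M\cup \mathrm{Bd}(\Gamma)$. The recursive call has $d=0$ and returns $\{x\}\cup A$, whose $0$-attractor adds just $M$. So the first iteration leaves $\mathrm{Bd}(\Gamma)$. On this detached stage, every iteration makes a call on the empty game. Rule (b) also returns all of $\mathrm{Bd}(\Gamma)$, by Lemma 4.4(2).

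Let $t<h$. By Lemma 4.1(3), the first iteration makes a call for player $0$ on $E_{t+1}(\Gamma^\downarrow,M)$. By Lemma 4.1(1, 2) and the induction hypothesis, the iteration of that call for a child $u'$ of $u$ removes from the front exactly the heads that embed in $u'$. All its current games are stages, so rule (b) does not apply.

Hence each sequence of siblings in the front is matched greedily with the children of $u$. All children of $\nu\in\Gamma$ are removed if and only if $\nu$ embeds in $u$. By Lemma 4.1(4), the first iteration of the call for player $1$ leaves $\mathrm{Bd}(C)$.

For an iteration that starts from a detached stage, the same argument applies with "at least" in place of "exactly". It leaves a union of bodies that includes those of all members embedding in $u$. Rule (b) does not affect this conclusion. By Lemma 4.4(2), it makes a call for player $0$ return $\emptyset$, and a call for player $1$ return its whole current game. This proves the claim for detached stages. It also shows that the later iterations of the original call preserve $\mathrm{Bd}(C)$. ∎

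Follow only the first iteration in each call for player $1$. This assigns one call for player $1$, on a stage, to each non-root node of $U^1$. A node is *active* if it is the root, or if its parent is active and its call returns a non-empty set.

**Lemma 6.2.** *Every enhancement meets at least as many games as there are active leaves of $U^1$. Moreover, suppose that a root $\rho$ of $F$ of level $t$ embeds in an active node $u$ of depth $t$. Then the children of $\rho$ embed, in order, in distinct active children of $u$.*

*Proof.* The first iteration of a call for player $1$ on a stage receives a set containing $x$. So rule (c) omits no iteration on the way to an active node. Rule (b) does not apply there, since stages are tough. If rule (a) answers a call on the way, then a call with the same arguments was executed earlier, and by Lemma 6.1 it made the same next call. By induction, the stage of every active node is met.

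The path to an active leaf determines a descent, once iterations with empty result are ignored. Two such paths separate in a loop for player $0$, where the earlier of the two iterations removes at least one head. By Lemma 4.3, their final stages differ.

For the second claim, the children of $\rho$ belong to the front with which the loop over the children of $u$ starts. They are matched greedily, and each match occurs in a call that returns a non-empty set. ∎

It remains to choose the forest. For an integer $w\ge 2$, a set $J\subseteq[1,w]$, and a balanced tree $D$, define the tree $T(J,D)$ as follows. Start with a path $v_0,\dots,v_w$. For each $j\in J$, give $v_{j-1}$ a second, right child, from which another path descends to depth $w$. Make each of the $|J|+1$ nodes of depth $w$ the root of a copy of $D$. Clearly $T(\{j\},D)$ embeds in $T(J,D)$ whenever $j\in J$.

The following lemma provides a small tree that certifies the ability to branch at many different depths.

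**Lemma 6.3.** *Let $U$ have at most $Q$ non-isomorphic subtrees, and let $\ell=\lfloor 2\log Q/\log w\rfloor+1$. For every $D$ there is a set $J$ with $|J|\le\ell$ such that, for every node $u$ of $U$ in which $T(J,D)$ embeds, $T(\{j\},D)$ embeds in $u$ for at least $\sqrt w$ values of $j$.*

*Proof.* Let $I(u)$ be the set of $j$ for which $T(\{j\},D)$ embeds in $u$. There are at most $Q$ different sets $I(u)$. Form $J$ from $\ell$ independent uniform elements of $[1,w]$. The probability that $J\subseteq I(u)$ for some $u$ with $|I(u)|<\sqrt w$ is at most $Qw^{-\ell/2}<1$. Fix a set $J$ for which this does not happen. If $T(J,D)$ embeds in $u$, then $J\subseteq I(u)$, and so $|I(u)|\ge\sqrt w$. ∎

**Theorem 6.1 (Universal-Tree Worst Case).** *Fix $\varepsilon\in(0,1)$ and, for all $n$ and $h$, a pair of balanced $(n,h)$-universal trees. The following hold in the worst case over games with $n$ positions.*

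1. *Suppose that, for $h\le n$, the trees have at most $Q=Q(n)$ non-isomorphic subtrees, where $\log Q\le(\log n)^{O(1)}$. Then every enhancement of the universal algorithm meets*
$$n^{\Omega\left(\log n\,/\,\log(2+\log Q/\log n)\right)}$$
*distinct games. This is $n^{\Omega(\log n)}$ if $Q$ is polynomial.*
2. *For arbitrary trees, every enhancement that uses only rules (a) and (b) executes $n^{\Omega(\log n/\log\log n)}$ calls.*

*Proof.* For Item 1, let $n$ be large and $w=\lfloor n^{\varepsilon/5}\rfloor$. Take $\ell$ as in Lemma 6.3, and put
$$r=\left\lfloor \frac{\log w}{\log(\ell+1)}\right\rfloor,\qquad h=rw.$$
Then $r\ge1$ and $h\le n$. Let $U^0,U^1$ be the trees for $n$ and $h$.

Let $D_0$ be a single node. For $k\in[1,r]$, let $D_k=T(J_k,D_{k-1})$, where $J_k$ is given by Lemma 6.3 for $U^1$ and $D_{k-1}$. The tree $D_k$ has height $kw$ and at most $(\ell+1)^k\le w$ leaves. By universality, $D_r$ embeds in $U^1$.

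In the tree $T(\{j\},D_{k-1})$, all nodes of a given depth $i<w$ have isomorphic subtrees. Let $F$ contain one copy of this subtree for every $k\in[1,r]$, $j\in[1,w]$, and $i\in[0,w-1]$, placed so that its leaves have level $h$. There are $rw^2$ trees, each with at most $w$ leaves and hence at most $(h+1)w$ nodes. The number of positions of the forest game is therefore
$$O(r^2w^4\kappa)=O(n^{1-\varepsilon/5}\log^2 n).$$
Add idle markers to obtain exactly $n$ positions. The largest priority is $2h$.

Call a node of $U^1$ *$k$-rich* if it is active, has depth $h-kw$, and $D_k$ embeds in it. The root is $r$-rich. We claim that, for $k\ge1$, every $k$-rich node $u$ has more than $\sqrt w$ descendants that are $(k-1)$-rich.

By the choice of $J_k$, the tree $T(\{j\},D_{k-1})$ embeds in $u$ for at least $\sqrt w$ values of $j$. Fix such a $j$. The forest contains the subtrees of this tree at all depths below $w$, each at the appropriate level. We can therefore apply Lemma 6.2 at $w$ successive depths. This gives two $(k-1)$-rich descendants of $u$ whose lowest common ancestor lies exactly $j-1$ steps below $u$.

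Different values of $j$ give different common ancestors. A set of $y$ nodes of equal depth has at most $y-1$ lowest common ancestors of distinct pairs. The claim follows.

Thus $U^1$ has at least $w^{r/2}$ active leaves. We have $r=\Omega(\log n/\log(\ell+1))$ and $\log(\ell+1)=O(\log(2+\log Q/\log n))$. Lemma 6.2 now gives Item 1.

For Item 2, set $Q=n^{\log n}$ and define $h$ as above. If the tree $U^1$ for these values of $n$ and $h$ has at most $Q$ non-isomorphic subtrees, the preceding argument gives the bound.

Otherwise, take the forest consisting of one path of height $h$, and pad its game to $n$ positions. Rule (b) never applies to a stage, and no iteration is omitted. By induction on depth, every subtree of $U^1$ is, up to isomorphism, an argument of some executed call on a stage. Rule (a) cannot identify calls with non-isomorphic subtrees, so more than $Q$ calls are executed. ∎

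The succinct trees with which the universal algorithm reproduces the algorithm of Lehtinen, Schewe, and Wojtczak have polynomially many non-isomorphic subtrees [18]. The $n^{O(\log n)}$ upper bound for that algorithm [21] therefore remains tight, up to the constant in the exponent, under all three rules together.
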